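# Agnostic Boosting with Additive Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the agnostic boosting theorem of Ben-David, Long and Mansour. A $\beta$-weak agnostic learner for a class $F$ comes within $\beta$ of the best error in $F$ under every distribution. The theorem says that with such a learner one can reach error $c_1(\beta)\mathbf{er}_P(F)^{c_2(\beta)}+\epsilon$ in time polynomial in $1/\epsilon$, where $\mathbf{er}_P(F)$ is the best error in $F$ under the input distribution $P$.

We let the weights of the examples change additively and bound their second moment. This yields the stronger guarantee $\mathbf{er}_P(F)/(1/2-\beta)^2+\epsilon$ for a plain majority vote. The algorithm has no step sizes and no stopping test, and it neither estimates nor guesses any quantity. The only outside fact used in the proof is Markov's inequality.

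## 1 Introduction

Boosting turns a learner of modest accuracy into one of high accuracy [16, 9]. Its classical analysis assumes that the weak learner beats random guessing however the examples are reweighted. In agnostic learning [13], where the labels are arbitrary, this can fail: the booster may move most of the weight onto examples that the best hypothesis in the comparison class gets wrong.

Ben-David, Long and Mansour [1] showed that boosting is nevertheless possible. Their weak learner, given a distribution $D$, only has to achieve error $\mathbf{er}_D(F)+\beta$. Their main theorem [1, Theorem 2] uses it to construct, in time polynomial in $1/\epsilon$, a hypothesis with error at most

$$c_1(\beta)\,\mathbf{er}_P(F)^{c_2(\beta)}+\epsilon,\qquad\text{where}\quad c_2(\beta)=\frac{2(1/2-\beta)^2}{\ln(1/\beta-1)}.$$

The proof invokes the error bound of AdaBoost [9], and halts that algorithm before its exponentially growing weights become too uneven. The step sizes and the halting time depend on $\mathbf{er}_P(F)$. The algorithm is therefore run for many guesses of this value, and the results are compared by hypothesis testing.

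Later proofs improve the bound by using *smooth* boosters, which keep their distributions below a suitable multiple of $P$. Write $\gamma=1/2-\beta$. Gavinsky [10] obtained error $\mathbf{er}_P(F)/\gamma+\epsilon$, and Feldman [8, Theorem 3.5] obtained the optimal $\mathbf{er}_P(F)/(2\gamma)+\epsilon$. Feldman's is the simplest self-contained proof that we know. It performs gradient descent on a piecewise defined potential, interleaved with balancing steps. The balancing can be dropped at the cost of a factor of two, but the algorithm still estimates the advantage of each weak hypothesis and tests when to stop. Its analysis still needs a lower bound on the normalizing factor, and separate arguments for termination and for accuracy.

Chen, Balcan and Chau [6, Theorem 2] give a short deduction of a similar bound from a smooth boosting theorem of Kale. That route needs a regret bound for multiplicative weights with relative entropy projections, a smoothness parameter matched to the optimal error, and a VC argument to pass from a sample to $P$. Agnostic boosting has also been studied under other definitions of weak learning [12, 4, 7]. In particular, Brukhim et al. [4] reduce it to a regret bound for online convex optimization, followed by sample compression.

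We show that the theorem of [1] needs none of this machinery. Every example starts with weight $1$. In each round we add $1$ to its weight if the weak hypothesis misclassifies it, subtract $\beta$ in any case, and do not let the weight fall below $1$. The output is the unweighted majority vote. The analysis consists of expanding the square of this update.

The ingredients have a long history. Expanding a square and controlling the cross term is the method of Blackwell's approachability theorem [2] and of regret matching [11]. Additive updates with a floor appear in Lindley's queueing recursion [14] and in regret matching$^+$ [18]. In boosting, Breiman [3] used weights polynomial in the number of mistakes, Cesa-Bianchi and Lugosi [5] analyzed polynomial potentials, and Servedio [17] subtracted a fixed offset in each round. The closest argument is the analysis of the 2-norm algorithm of Luo and Schapire [15], whose regret bound corresponds to our case $\mathbf{er}_P(F)=0$. Bounding the error of $F$ under a reweighting by means of the largest weight goes back to [1].

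What we believe to be new is the observation that, with additive weights, the agnostic case needs no precautions at all. We do not enforce smoothness, and we never show that any particular weak hypothesis beats random guessing. The trivial fact that no weight exceeds $t$ in round $t$ is enough.

The resulting bound implies that of [1], but it does not improve on the later work. Our factor is $1/\gamma^2$, against $1/(2\gamma)$ in [8]. Our number of oracle calls is linear in $1/\epsilon$, whereas it is logarithmic in [6], and also in [1] when $\mathbf{er}_P(F)$ is given.

## 2 Preliminaries

We use the model of [1]. *Examples* are pairs $(x,y)\in X\times\{-1,1\}$, and *hypotheses* map the domain $X$ to $\{-1,1\}$. For a distribution $D$ over examples, a hypothesis $h$ and a class $F$ of hypotheses, let

$$\mathbf{er}_D(h)=\Pr_{(x,y)\sim D}[h(x)\neq y],\qquad \mathbf{er}_D(F)=\inf_{f\in F}\mathbf{er}_D(f).$$

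**Definition 1.** *A $\beta$-weak agnostic learning oracle for $F$ takes a source of random examples from any distribution $D$, and answers with a hypothesis $h$ satisfying $\mathbf{er}_D(h)\le\mathbf{er}_D(F)+\beta$.*

The answer need not belong to $F$, and nothing is assumed about $F$ itself. We take $0<\beta<1/2$, the range in which $c_2(\beta)$ is positive.

To measure time, let $m\ge 1$ bound the number of examples that the oracle requests in one call. This is a property of the oracle and does not depend on $\epsilon$. The booster pays for producing these examples. Drawing from $P$, evaluating a weak hypothesis, performing an arithmetic operation and tossing a biased coin each cost one step.

**Notation:** Throughout, $\gamma=1/2-\beta$. For a function $g$ of an example, $\mathbf{E}[g]$ denotes the mean of $g(x,y)$ over $(x,y)\sim P$, with the oracle's answers held fixed.

## 3 Agnostic Boosting

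The idea of the proof is to compare two quantities that both grow like $T^2$, where $T$ is the number of rounds. An example on which the final vote errs has weight at least $\gamma T$, and so squared weight at least $\gamma^2T^2$. On the other hand, the oracle's guarantee lets the mean squared weight grow by only about $2t\,\mathbf{er}_P(F)$ in round $t$, for a total of about $T^2\mathbf{er}_P(F)$. The ratio of the two bounds the error. Since $T^2$ cancels, there is no danger in running too long, and hence no need to know $\mathbf{er}_P(F)$.

**Theorem 1.** *Let $0<\beta<1/2$. There is an algorithm $A$ with the following property, for every class $F$, every distribution $P$ over $X\times\{-1,1\}$ and every $\epsilon>0$. Given random examples from $P$ and a $\beta$-weak agnostic learning oracle for $F$, it runs in time polynomial in $1/\epsilon$ and, with probability at least $1/2$, outputs a hypothesis $h$ with*

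$$\mathbf{er}_P(h)\;\le\;\frac{\mathbf{er}_P(F)}{\gamma^2}+\epsilon\;\le\;c_1(\beta)\,\mathbf{er}_P(F)^{c_2(\beta)}+\epsilon, \tag{1}$$

*where $c_1(\beta)=1/\gamma^2$ and $c_2(\beta)=2\gamma^2/\ln(1/\beta-1)$.*

*Proof.* Let $T=\lceil 2/(\gamma^2\epsilon)\rceil$, and let $w_1(x,y)=1$ for all examples. For $t=1,\dots,T$, algorithm $A$

- calls the oracle on the distribution $D_t$ whose density with respect to $P$ is $w_t/\mathbf{E}[w_t]$, and receives $h_t$;
- defines
$$w_{t+1}=\max\{1,\;w_t+\ell_t-\beta\},$$
where $\ell_t(x,y)$ is $1$ if $h_t(x)\ne y$ and $0$ otherwise.

It outputs the majority vote $h$ of $h_1,\dots,h_T$, with ties broken arbitrarily. By induction, $1\le w_t\le t$.

*The error.* Since $w_t\le t$, every $f\in F$ has $\mathbf{er}_{D_t}(f)\le t\,\mathbf{er}_P(f)/\mathbf{E}[w_t]$. Also $\mathbf{er}_{D_t}(h_t)=\mathbf{E}[w_t\ell_t]/\mathbf{E}[w_t]$. Multiplying the oracle's guarantee by $\mathbf{E}[w_t]$ therefore gives

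$$\mathbf{E}[w_t(\ell_t-\beta)]\le t\,\mathbf{er}_P(F). \tag{2}$$

Since $\max\{1,a\}^2\le a^2+1$ and $(\ell_t-\beta)^2\le1$,

$$w_{t+1}^2\le w_t^2+2w_t(\ell_t-\beta)+2.$$

Take expectations, apply (2), and sum over $t=1,\dots,T$ to get

$$\mathbf{E}[w_{T+1}^2]\le T(T+1)\,\mathbf{er}_P(F)+2T+1. \tag{3}$$

If $h(x)\ne y$, then at least half of $h_1,\dots,h_T$ err on $(x,y)$, and so

$$w_{T+1}(x,y)\;\ge\;1+\sum_{t=1}^T\bigl(\ell_t(x,y)-\beta\bigr)\;\ge\;1+\gamma T\;\ge\;\gamma(T+1).$$

By Markov's inequality and (3), every completed run satisfies

$$\mathbf{er}_P(h)\;\le\;\frac{\mathbf{E}[w_{T+1}^2]}{\gamma^2(T+1)^2}\;\le\;\frac{\mathbf{er}_P(F)}{\gamma^2}+\frac{2}{\gamma^2(T+1)}\;\le\;\frac{\mathbf{er}_P(F)}{\gamma^2}+\epsilon.$$

*The running time.* To sample from $D_t$, draw $(x,y)$ from $P$, compute $w_t(x,y)$ from $h_1,\dots,h_{t-1}$, and accept with probability $w_t(x,y)/t$, repeating until an example is accepted. The accepted example has distribution exactly $D_t$, and $\mathbf{E}[w_t]$ is never computed. Each trial takes $O(t)$ steps and succeeds with probability at least $1/t$, so the expected time of the whole run is $O(mT^3)$. Algorithm $A$ gives up if it exceeds twice this bound. By Markov's inequality, it finishes with probability at least $1/2$.

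*The exponent.* We have $1/\beta-1\ge 1/(2\beta)=1/(1-2\gamma)\ge e^{2\gamma}$, so $0<c_2(\beta)\le\gamma<1$. Hence $\mathbf{er}_P(F)\le\mathbf{er}_P(F)^{c_2(\beta)}$, which gives the second inequality in (1). $\square$

This proves Theorem 2 of [1] in full. The same algorithm also works with a weak learner that sometimes fails, and at any level of confidence.

**Corollary 1.** *Let $0<\delta<1$ and $T=\lceil 2/(\gamma^2\epsilon)\rceil$. Suppose that the oracle is replaced by an algorithm that, given $m$ examples from any distribution $D$, achieves error at most $\mathbf{er}_D(F)+\beta$ with probability at least $1-\delta/(2T)$. Then $T$ calls to it and at most $2mT^2/\delta$ examples from $P$ suffice to achieve (1) with probability at least $1-\delta$.*

*Proof.* Consider a run of $A$ with no time limit. The bounds $1\le w_t\le t$ hold whatever hypotheses are returned, so the expected number of examples drawn from $P$ is at most $mT^2$. More than $2mT^2/\delta$ are drawn with probability at most $\delta/2$. The probability that one of the $T$ calls fails is also at most $\delta/2$. If neither event occurs, the run stays within its budget and (2) holds in every round, so (1) follows as before. $\square$

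## References

1. S. Ben-David, P. M. Long, and Y. Mansour. Agnostic boosting. In *Proceedings of the 14th Annual Conference on Computational Learning Theory*, pages 507–516, 2001.
2. D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1):1–8, 1956.
3. L. Breiman. Arcing classifiers. *The Annals of Statistics*, 26(3):801–849, 1998.
4. N. Brukhim, X. Chen, E. Hazan, and S. Moran. Online agnostic boosting via regret minimization. In *NeurIPS*, 2020. arXiv:2003.01150.
5. N. Cesa-Bianchi and G. Lugosi. Potential-based algorithms in on-line prediction and game theory. *Machine Learning*, 51:239–261, 2003.
6. S.-T. Chen, M.-F. Balcan, and D. H. Chau. Communication efficient distributed agnostic boosting. In *AISTATS*, 2016. arXiv:1506.06318.
7. A. da Cunha, M. M. Høgsgaard, and A. Paudice. Sample-near-optimal agnostic boosting with improved running time. arXiv:2601.11265, 2026.
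8. V. Feldman. Distribution-specific agnostic boosting. In *Innovations in Computer Science*, 2010. arXiv:0909.2927.
9. Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.
10. D. Gavinsky. Optimally-smooth adaptive boosting and application to agnostic learning. *Journal of Machine Learning Research*, 4:101–117, 2003.
11. S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68(5):1127–1150, 2000.
12. A. T. Kalai and V. Kanade. Potential-based agnostic boosting. In *NIPS*, 2009.
13. M. J. Kearns, R. E. Schapire, and L. M. Sellie. Toward efficient agnostic learning. *Machine Learning*, 17:115–141, 1994.
14. D. V. Lindley. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society*, 48(2):277–289, 1952.
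15. H. Luo and R. E. Schapire. A drifting-games analysis for online learning and applications to boosting. In *NIPS*, 2014. arXiv:1406.1856.
16. R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5(2):197–227, 1990.
17. R. A. Servedio. Smooth boosting and learning with malicious noise. *Journal of Machine Learning Research*, 4:633–648, 2003.
18. O. Tammelin. Solving large imperfect information games using CFR$^+$. arXiv:1407.5042, 2014.
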